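# Total Recall under a Linear Preference with a Margin: Nearly Linearly Many Judgments for Collections of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mistake bounds for relevance feedback count the counterexamples that a user supplies, but not the documents she must read to find them. In this paper every judgment is counted. The user has an unknown linear preference over $N$ documents in $[0,1]^n$, given by a query vector of $\ell_1$ norm at most 1. She answers, without error, whether a document of the collection is relevant and which of two such documents she prefers. When the relevant documents are separated from the others by a known margin $\gamma$, our randomized algorithm always finds exactly the relevant documents. It takes expected polynomial time and $O(n\log^2(n/\gamma))$ expected judgments, whatever the size or shape of the collection. For binary documents it takes $O(n\log n\log(n/\gamma))$ expected judgments, which is within a factor $O(\log n)$ of optimal when $2^{-n/2}\le\gamma\le n^{-2}$. The earlier bounds of [Kane *et al.*, (2017)] carry a factor $\log N$, which makes them quadratic in $n$ for exponentially large collections. As an application, a heaviest member of any family of subsets of an $n$-element set, under unknown integer weights of magnitude at most a known $B$, is found with $O(n\log n\log(nB))$ expected comparisons between members of the family.

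## 1 Introduction

A retrieval system holds a collection $\mathcal D$ of $N$ documents, each described by $n$ index terms. A user ranks the documents by a linear function unknown to the system, and she wants all those above some level. The system can learn about her only by showing her documents. How much must she read before the system has found everything she wants?

The classical tool for this task is relevance feedback. Rocchio's algorithm [Rocchio, (1971)] and the gradient descent procedure [Wong *et al.*, (1988)] add judged documents to a query vector. The algorithms of [Chen, (2004)], following Winnow [Littlestone, (1988)], update that vector multiplicatively. One of them makes $O(m\log n)$ classification errors when the target has $m$ positive coefficients, no negative ones and a zero threshold, provided that non-zero values are bounded away from zero. Recent bounds for learning a ranking [Alon *et al.*, (2026)] also count errors.

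An error bound leaves out the work of finding the errors. Chen objects to equivalence queries on related grounds: a real user can only judge the documents that the system offers her. Once all her judgments are counted, relevance judgments alone may force her to read a constant fraction of the collection, even when $N=2^n$ and the margin is $1/(2n)$ (Section 5).

A user with a preference relation can also say which of two documents is better. [Kane *et al.*, (2017)] showed that such comparisons reduce the cost to $O(k\log k\log N)$ judgments, where $k$ is a parameter called the inference dimension. It is $O(n\log n)$ for binary documents and $\tilde O(n\log(1/\gamma))$ for margin $\gamma$. Their method also gives shallow linear decision trees [Kane *et al.*, (2019)]. For binary documents, [Cohen-Addad *et al.*, (2025)] find a best document with $\tilde O(n^2)$ comparisons, and sort the collection with $O(nB\log(nB))$ comparisons when the weights are integers bounded by $B$. Other work assumes a well-behaved distribution of documents [Hopkins *et al.*, (2020a)], or allows questions about artificial vectors [Hopkins *et al.*, (2020b)].

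The main contribution of this paper is to remove the dependence on $N$, while keeping the cost nearly linear in $n$ and polylogarithmic in $1/\gamma$. All questions concern actual documents of an arbitrary collection. Table 1 compares the results with the best earlier bounds known to us.

Table 1: Expected number of judgments for finding all relevant documents

| Setting | Earlier bounds | This paper | Lower bound |
|---|---|---|---|
| Real-valued documents, margin $\gamma$ | $\tilde O(n\log\frac1\gamma\log N)$ | $O(n\log^2\frac n\gamma)$ | $\Omega(n\log(2+\frac1{n\gamma}))$ |
| Binary documents, integer weights bounded by $B$ | $O(n\log^2 n\log N)$ and $O(nB\log(nB))$ | $O(n\log n\log(nB))$ | $\Omega(n\log B)$ for $2\le B\le 2^{n/2}$ |

When $N$ is polynomial in $n/\gamma$, the earlier bounds already match ours up to logarithmic factors. The gain is for larger collections. For example, with $N=2^{\Theta(n)}$ binary documents and $B=n$, both earlier bounds are at least quadratic in $n$, while ours is $O(n\log^2n)$.

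The new step is a grouping algorithm. A cutting-plane learner [Maass and Turán, (1994)] wants a question that splits its set of candidate query vectors near the center, and the collection may offer no such question. We show that this failure is itself useful. Group the documents by the score that the center predicts for them. Either two documents in one group provide a nearly central cut, or the true scores within every group are nearly equal. So after $O(n\log(n/\varepsilon))$ comparisons, any collection collapses into $O(n/\varepsilon)$ groups, within each of which scores differ by at most $\varepsilon$. This happens even though the user's ranking may remain unknown. Learning that ranking can be exponentially more expensive (Proposition 5.4).

Several ingredients are borrowed. The distinction between wide and narrow directions is used in contextual search [Lobel *et al.*, (2018)], and questions balanced at the center of a polytope are used in conjoint analysis [Toubia *et al.*, (2004)]. Our second stage follows the sample, sort and infer scheme of [Kane *et al.*, (2017)], and Lemma 4.3 is essentially their pigeonhole argument. The amortized insertion is in the spirit of [Fredman, (1976)], and Lemma 4.4 is a sample compression argument [Floyd and Warmuth, (1995)].

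Section 2 states the model. Section 3 presents the grouping algorithm IG, and Section 4 presents the total recall algorithm TR. Lower bounds are proved in Section 5, applications are given in Section 6, and Section 7 lists what remains open.

## 2 Vector Space, Preference and Judgments

Throughout, $n\ge2$, logarithms written $\log$ are to base 2, and $\mathcal D\subset[0,1]^n$ is a finite non-empty collection known to the system. We say that $\mathcal D$ has *precision* $W$, for a positive integer $W$, if every component of every document is a multiple of $1/W$. Binary documents have $W=1$. For unrestricted documents we put $W=\infty$.

The user has a query vector $\mathbf q\in\mathbb R^n$ with $\|\mathbf q\|_1\le1$ and a threshold $\theta\in\mathbb R$, both unknown. The *score* of a document $\mathbf d$ is $\mathbf q\cdot\mathbf d$, and the set of relevant documents is

$$\mathcal D_r=\{\mathbf d\in\mathcal D:\mathbf q\cdot\mathbf d>\theta\}.$$

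The system may request two kinds of *judgments*, each at unit cost.

- In a *relevance judgment*, the user says whether a given $\mathbf d\in\mathcal D$ is relevant.
- In a *preference judgment*, she is given $\mathbf d,\mathbf d'\in\mathcal D$ and names the one with the higher score. If the scores are equal, she may name either.

**Definition 2.1.** *Let $0<\gamma\le1/2$. A set $R\subseteq\mathcal D$ is $\gamma$-accurate if it contains every document of score at least $\theta+\gamma$ and no document of score at most $\theta-\gamma$. The user has margin $\gamma$ if $|\mathbf q\cdot\mathbf d-\theta|\ge\gamma$ for all $\mathbf d\in\mathcal D$.*

When the user has margin $\gamma$, the only $\gamma$-accurate set is $\mathcal D_r$.

For a convex body $K\subset\mathbb R^n$ and a vector $\mathbf v$, define

$$\mathrm{low}_K(\mathbf v)=\min_{\mathbf w\in K}\mathbf w\cdot\mathbf v,\qquad \mathrm{wd}_K(\mathbf v)=\max_{\mathbf w\in K}\mathbf w\cdot\mathbf v-\mathrm{low}_K(\mathbf v).$$

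A point $\mathbf c\in K$ is a *center* of $K$ if every closed halfspace containing $\mathbf c$ contains at least a quarter of the volume of $K$. We use two known results.

- Every closed halfspace containing the centroid of $K$ contains at least a fraction $1/e$ of its volume [Grünbaum, (1960)]. Hence the centroid is a center.
- Suppose that $K$ is given by a separation oracle, contains a ball of radius $r$, and lies in a given ball of radius $r'$. A randomized algorithm, in time polynomial in $n$ and $\log(r'/r)$, returns a point of $K$ that is a center with probability at least $1/2$. It averages $O(n)$ nearly uniform points of $K$ [Bertsimas and Vempala, (2004)].

We assume that exact centers are available until the end of Section 4, where the running time is treated. We also need a standard estimate.

**Lemma 2.2.** *Let $\mathbf v\ne\mathbf 0$, and let $I$ be an interval of length $\ell$. The set $\{\mathbf w\in K:\mathbf w\cdot\mathbf v\in I\}$ has at most a fraction $n\ell/\mathrm{wd}_K(\mathbf v)$ of the volume of $K$.*

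**Proof.** By scaling, assume that $\mathbf v$ has Euclidean length 1. Let $S$ be the largest $(n-1)$-dimensional volume of a section of $K$ orthogonal to $\mathbf v$. The set in question has volume at most $S\ell$. The body $K$ contains two cones over a largest section, with apexes at points that minimize and maximize $\mathbf w\cdot\mathbf v$. Hence $\mathrm{vol}(K)\ge S\,\mathrm{wd}_K(\mathbf v)/n$. □

## 3 Indifference Grouping Algorithm

Fix $0<\tau\le1$ and put $\sigma=16n\tau$. The system maintains a convex body $K$ of candidate query vectors, initially $\{\mathbf w:\|\mathbf w\|_1\le2\}$.

To *compare* two documents means to request a preference judgment and then cut $K$. If the user names $\mathbf d$ over $\mathbf d'$, the cut is

$$K\leftarrow K\cap\{\mathbf w:\mathbf w\cdot(\mathbf d-\mathbf d')\ge-\tau\}.\tag{1}$$

Since $\mathbf q\cdot(\mathbf d-\mathbf d')\ge0$ and $\|\mathbf d-\mathbf d'\|_\infty\le1$, at all times

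$$\{\mathbf w:\|\mathbf w-\mathbf q\|_1\le\tau\}\subseteq K\subseteq\{\mathbf w:\|\mathbf w\|_1\le2\}.\tag{2}$$

**Algorithm** $IG(\mathcal D,\tau)$:

(i) Set $K=\{\mathbf w:\|\mathbf w\|_1\le2\}$.

(ii) Choose a center $\mathbf c$ of $K$. Partition $\mathcal D$ into groups according to the value of $\lfloor\mathbf c\cdot\mathbf d/\tau\rfloor$.

(iii) If some group contains documents $\mathbf d,\mathbf d'$ with $\mathrm{wd}_K(\mathbf d-\mathbf d')>\sigma$, compare them and go to (ii).

(iv) Otherwise return the groups and $K$.

A *step* consists of choosing a center and making the comparisons based on it. A step is *productive* if it reduces the volume of $K$ to at most $7/8$ of its previous value. By (2) and $\ln(8/7)>1/8$, the number of productive steps in a whole session is at most

$$8n\ln(2/\tau).\tag{3}$$

**Lemma 3.1.** *Let $\mathbf c$ be a center of $K$. If $\mathbf c\cdot\mathbf v\le\tau$ and $\mathrm{wd}_K(\mathbf v)>\sigma$, then $K\cap\{\mathbf w:\mathbf w\cdot\mathbf v\ge-\tau\}$ has volume at most $\frac78\mathrm{vol}(K)$.*

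**Proof.** The halfspace $\mathbf w\cdot\mathbf v\le\tau$ contains $\mathbf c$, so it holds at least a quarter of the volume. By Lemma 2.2, the slab $|\mathbf w\cdot\mathbf v|\le\tau$ holds at most a fraction $2n\tau/\sigma=1/8$. Thus at least an eighth of the volume is removed. □

**Theorem 3.2.** *Algorithm IG makes at most $8n\ln(2/\tau)$ preference judgments. It returns at most $4/\tau$ groups, and the scores of any two documents in one group differ by at most $17n\tau$.*

**Proof.** Two documents in one group satisfy $|\mathbf c\cdot(\mathbf d-\mathbf d')|<\tau$. So Lemma 3.1 applies to each comparison, whichever document the user names. Every step except the last is therefore productive, and (3) bounds the number of judgments.

The numbers $\mathbf c\cdot\mathbf d$ lie in an interval of length $\|\mathbf c\|_1\le2$. This gives at most $2/\tau+2\le4/\tau$ groups.

When the algorithm stops, both $\mathbf c$ and $\mathbf q$ lie in $K$. Hence, for $\mathbf d,\mathbf d'$ in one group,

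$$|\mathbf q\cdot(\mathbf d-\mathbf d')|\le|\mathbf c\cdot(\mathbf d-\mathbf d')|+\mathrm{wd}_K(\mathbf d-\mathbf d')\le\tau+\sigma\le17n\tau.\qquad\square$$

## 4 Total Recall Algorithm

Judging one document from each group would already remove the dependence on $N$, but at a cost linear in $1/\gamma$. We now make the cost polylogarithmic in $1/\gamma$. Given $\gamma$ and the precision $W$, set

$$M=\min\{W,\lceil12/\gamma\rceil\},\qquad h=\lceil4n\log(2nM)\rceil,\qquad s=20h,\qquad \tau=\frac{\gamma}{768\,n^2sh}.$$

With $\sigma=16n\tau$ as before, these choices give

$$4ns\sigma=\frac{\gamma}{12h},\qquad 17n\tau\le\frac\gamma3,\qquad \log\frac1\tau=O\Big(\log\frac n\gamma\Big).\tag{4}$$

Write $\mathbf a\preceq\mathbf b$ if $\mathrm{low}_K(\mathbf b-\mathbf a)\ge-\sigma$. Once this relation holds it continues to hold, because $K$ only shrinks. The following procedure adds a document $\mathbf x$ to a possibly empty list $\mathbf y_1,\dots,\mathbf y_j$ in which $\mathbf y_i\preceq\mathbf y_{i+1}$ for all $i<j$. Pairs involving $\mathbf y_0$ or $\mathbf y_{j+1}$ are ignored.

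**Procedure** $Insert(\mathbf x)$:

(i) Choose a center $\mathbf c$ of $K$. Let $p$ be the largest index with $\mathbf c\cdot\mathbf y_p\le\mathbf c\cdot\mathbf x$, or $0$ if there is none.

(ii) Compare $\mathbf y_p$ with $\mathbf x$, and compare $\mathbf x$ with $\mathbf y_{p+1}$.

(iii) If now $\mathbf y_p\preceq\mathbf x$ and $\mathbf x\preceq\mathbf y_{p+1}$, put $\mathbf x$ after position $p$. Otherwise go to (i).

**Algorithm** $TR(\mathcal D,\gamma)$:

(i) Run $IG(\mathcal D,\tau)$ and keep its body $K$. Let $U$ contain one representative from each group.

(ii) While $U\neq\emptyset$, perform the following *round*.

- (a) Draw a sample of $s$ documents independently and uniformly from $U$.
- (b) Starting from an empty list, apply $Insert$ to each sampled document.
- (c) Request a relevance judgment for each sampled document.
- (d) For each $\mathbf x\in U$, *accept* its group if $\mathrm{low}_K(\mathbf x-\mathbf a)\ge-\gamma/3$ for some relevant sampled document $\mathbf a$. Otherwise *reject* its group if $\mathrm{low}_K(\mathbf b-\mathbf x)\ge-\gamma/3$ for some irrelevant sampled document $\mathbf b$. In either case remove $\mathbf x$ from $U$.

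(iii) Return the union of the accepted groups.

The first lemma charges every failed insertion to the volume of $K$.

**Lemma 4.1.** *Every step of $Insert$ either completes the insertion or is productive.*

**Proof.** Each of the two pairs has the form $(\mathbf a,\mathbf b)$ with $\mathbf c\cdot\mathbf a\le\mathbf c\cdot\mathbf b$. Suppose that $\mathbf a\preceq\mathbf b$ fails after the comparisons. By (1), the user cannot have named $\mathbf b$. So $K$ was cut with $\mathbf v=\mathbf a-\mathbf b$.

The body at the start of the step contains $\mathbf c$, for which $\mathbf c\cdot\mathbf v\le0$. Since $\mathbf a\preceq\mathbf b$ fails, it also contains a point $\mathbf w$ with $\mathbf w\cdot\mathbf v>\sigma$. Lemma 3.1 therefore applies to that body, and the other cut can only reduce the volume further. □

The list is sorted only approximately, and its order depends on the history of the session. For the analysis we replace it by an order induced by a single vector.

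**Lemma 4.2.** *Let $\mathbf z$ be the centroid of $K$ after part (b) of a round. Any two sampled documents with $\mathbf z\cdot\mathbf a\le\mathbf z\cdot\mathbf b$ satisfy*

$$\mathrm{low}_K(\mathbf b-\mathbf a)\ge-\frac{\gamma}{12h}.$$

**Proof.** Put $\mathbf v=\mathbf b-\mathbf a$, and assume $\mathbf v\ne\mathbf 0$. If $\mathbf a$ precedes $\mathbf b$ in the list, summing over consecutive pairs gives $\mathrm{low}_K(\mathbf v)\ge-s\sigma$.

Otherwise the same summation gives $\mathbf w\cdot\mathbf v\le s\sigma$ for all $\mathbf w\in K$. The halfspace $\mathbf w\cdot\mathbf v\ge0$ contains $\mathbf z$, so the slab $0\le\mathbf w\cdot\mathbf v\le s\sigma$ holds at least a quarter of the volume. Lemma 2.2 yields $\mathrm{wd}_K(\mathbf v)\le4ns\sigma$. Hence

$$\mathrm{low}_K(\mathbf v)\ge\mathbf z\cdot\mathbf v-\mathrm{wd}_K(\mathbf v)\ge-4ns\sigma.$$

In both cases (4) finishes the proof. □

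For a sequence of documents $A=(\mathbf a_1,\dots,\mathbf a_t)$, define its *zone* by

$$Z(A)=\Big\{\mathbf a_1+\sum_{i<t}\lambda_i(\mathbf a_{i+1}-\mathbf a_i)+\mathbf u\ :\ 0\le\lambda_i\le2,\ \|\mathbf u\|_\infty\le\frac\gamma{12}\Big\}.$$

The empty sequence has an empty zone. A zone contains the members of its sequence, and it can only grow when a document is appended.

**Lemma 4.3.** *Every finite sequence of documents from $\mathcal D$ has a subsequence $A$ of length at most $h$ such that $Z(A)$ contains all members of the sequence.*

**Proof.** Scan the sequence, and keep a document exactly when it is outside the zone of those kept so far. It remains to bound the number kept. Suppose that these are $\mathbf a_1,\dots,\mathbf a_{t+1}$ with $t\ge1$, and put $\mathbf g_i=\mathbf a_{i+1}-\mathbf a_i$.

The $2^t$ subset sums of $\mathbf g_1,\dots,\mathbf g_t$ lie in $[-t,t]^n$. This cube is covered by $(2tM+1)^n$ half-open cells of side $1/M$. Two sums in one cell differ by a vector $\mathbf u$ with $\|\mathbf u\|_\infty<1/M$. If $M=W$, this forces $\mathbf u=\mathbf 0$. Otherwise it gives $\|\mathbf u\|_\infty\le\gamma/12$.

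Suppose that two different subsets have their sums in one cell. Let $i$ be the largest index belonging to just one of them. Then $\mathbf g_i=\sum_{j<i}\alpha_j\mathbf g_j+\mathbf u$ with $\alpha_j\in\{-1,0,1\}$ and $\|\mathbf u\|_\infty\le\gamma/12$. Thus

$$\mathbf a_{i+1}=\mathbf a_1+\sum_{j<i}(1+\alpha_j)\mathbf g_j+\mathbf u\in Z(\mathbf a_1,\dots,\mathbf a_i),$$

and $\mathbf a_{i+1}$ would not have been kept. So all the sums lie in different cells, which gives $2^{t/n}\le3tM$.

Put $P=2nM\ge4$ and $t_0=4n\log P$. Then

$$3t_0M=6P\log P\le3P^2<P^4=2^{t_0/n}.$$

Since $2^{t/n}/t$ is increasing for $t\ge t_0$, we must have $t<t_0$. Hence $t+1\le\lceil t_0\rceil=h$. □

**Lemma 4.4.** *Conditioned on the past, each round removes at least half of $U$ with probability at least $1-2^{-4h}$.*

**Proof.** Let the sample be $\mathbf x_1,\dots,\mathbf x_s$. Call a sequence *admissible* if it is obtained by choosing at most $h$ of the indices and ordering their documents by increasing inner product with some vector, with ties broken by index. Call the sample *bad* if there are admissible sequences $A,A'$ such that $Z(A)\cup Z(A')$ contains the whole sample but less than half of $U$. Given $U$, this event depends only on the sample, and not on any answer of the user.

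We first bound its probability. Any $p$ linear forms on $\mathbb R^n$ have at most $(2p+1)^n$ sign patterns in $\{-,0,+\}^p$. This follows from the usual recurrence $F(p,n)\le F(p-1,n)+2F(p-1,n-1)$ for the largest number of patterns. Taking $p\le\binom h2$, a fixed choice of documents has at most $h^{2n}$ admissible orders. With $P=2nM$ we have $h\le P^2$, and so $h^{2n}\le P^{4n}\le2^h$.

Each of the two index sets can be chosen in at most $(es/h)^h<2^{6h}$ ways. Fix both sets, and condition on the documents at those indices. There are then at most $2^{2h}$ possible regions $Z(A)\cup Z(A')$. A region containing less than half of $U$ contains all the other sampled documents with probability at most $2^{-(s-2h)}=2^{-18h}$. Therefore

$$\Pr[\text{the sample is bad}]\le2^{12h}\cdot2^{2h}\cdot2^{-18h}=2^{-4h}.$$

Now suppose that the sample is not bad, and let $\mathbf z$ be as in Lemma 4.2. Order the relevant sampled documents by their inner products with $\mathbf z$, and the irrelevant ones by their inner products with $-\mathbf z$, breaking ties by index. Applied to these two sequences, Lemma 4.3 gives admissible subsequences $A=(\mathbf a_1,\mathbf a_2,\dots)$ and $A'=(\mathbf b_1,\mathbf b_2,\dots)$. Their zones together contain the sample, and hence at least half of $U$.

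Let $\mathbf x\in Z(A)$ and $\mathbf w\in K$. By Lemma 4.2 and $\|\mathbf w\|_1\le2$,

$$\mathbf w\cdot(\mathbf x-\mathbf a_1)=\sum_i\lambda_i\,\mathbf w\cdot(\mathbf a_{i+1}-\mathbf a_i)+\mathbf w\cdot\mathbf u\ge-2h\cdot\frac\gamma{12h}-2\cdot\frac\gamma{12}=-\frac\gamma3.$$

In the same way, $\mathbf w\cdot(\mathbf b_1-\mathbf x)\ge-\gamma/3$ for $\mathbf x\in Z(A')$. So part (d) removes every member of $U$ that lies in either zone. □

**Theorem 4.5.** *Let $\mathcal D\subset[0,1]^n$ have precision $W\le\infty$, let $\|\mathbf q\|_1\le1$, and let $0<\gamma\le1/2$. Algorithm TR always returns a $\gamma$-accurate set, and so it returns exactly $\mathcal D_r$ if the user has margin $\gamma$. Its expected number of judgments is*

$$O\Big(n\,\log\frac n\gamma\,\log\big(n\min\{W,1/\gamma\}\big)\Big).\tag{5}$$

*Within the same bound, with preference judgments only and no margin assumption, one can always find a document whose score is less than $\gamma$ below the maximum. For rational inputs, both algorithms run in expected time polynomial in the encoding length of $\mathcal D$ and $\gamma$.*

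**Proof.** *Accuracy.* By Theorem 3.2 and (4), the score of a document is within $\gamma/3$ of the score of its representative. Since $\mathbf q\in K$, every document in an accepted group has score greater than $\theta-2\gamma/3$. Likewise, every document in a rejected group has score at most $\theta+2\gamma/3$. Each round removes at least the sampled documents from $U$, so every group is eventually accepted or rejected. The output is therefore $\gamma$-accurate.

*Number of judgments.* Let $T$ be the number of rounds. Initially $|U|\le4/\tau$, so Lemma 4.4 and (4) give

$$\mathbb E\,T\le2\big(\log(4/\tau)+1\big)=O(\log(n/\gamma)).$$

By the proof of Theorem 3.2 and by Lemma 4.1, every step is productive, completes an insertion, or is the last step of IG. The last step of IG makes no comparison, and every other step makes at most two. There are $sT$ insertions and $sT$ relevance judgments. By (3), the total number of judgments is at most

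$$16n\ln(2/\tau)+3sT.$$

Since $s=O(n\log(nM))$, this proves (5).

*A nearly best document.* Run TR without part (c), treating every sampled document as irrelevant. This is a run with $\theta=2$, so the preceding analysis applies. Every group is rejected. Hence each $\mathbf d\in\mathcal D$ has a sampled document $\mathbf b$ with $\mathbf q\cdot\mathbf d\le\mathbf q\cdot\mathbf b+2\gamma/3$. Fewer than $sT$ further preference judgments find a best one among all the sampled documents. Return that document.

*Running time.* Each value of $\mathrm{low}_K$ or $\mathrm{wd}_K$ is computed by linear programs of polynomial size, since at most $N^2$ different cuts (1) exist. To choose centers, use the randomized algorithm quoted in Section 2. It applies by (2), and it returns a point of $K$ that is a center with conditional probability at least $1/2$.

The properties of the groups and of the lists require only that $\mathbf c\in K$. Thus accuracy and Lemmas 4.2 and 4.4 are unaffected when the point is not a center. The steps that do use a center are bounded as above, so the bound on the expected number of all steps at most doubles. The centroid in Lemma 4.2 is never computed. □

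## 5 Lower Bounds

In this section algorithms may be randomized and need only be correct with probability $2/3$. Users break ties according to one fixed order of the documents.

**Lemma 5.1.** *Consider $r$ users of one collection whose correct outputs are unique and pairwise different. Suppose that, for each of them, an algorithm is correct with probability at least $2/3$ and makes at most $T$ judgments in expectation.*

*(a) Then $6T\ge\log r-1$.*

*(b) If every permitted question is answered identically by all but at most one of the users, then $6T\ge r/2-1$.*

**Proof.** Stop the algorithm when it is about to exceed $6T$ judgments. By Markov's inequality it remains correct with probability at least $1/2$. So some setting of its random bits gives a binary decision tree of depth at most $6T$ that is correct for $r/2$ users. This tree has at most $2^{6T}$ leaves, which proves (a).

For (b), follow the path of majority answers. At most $6T$ users leave this path, and the output at its end is correct for at most one user. □

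**Theorem 5.2.** *For $n\ge4$ and $0<\gamma\le1/2$, there is a collection in $[0,1]^n$ on which every algorithm that finds $\mathcal D_r$ for users with margin $\gamma$ needs*

$$\Omega\Big(n\log\Big(2+\frac1{n\gamma}\Big)\Big)$$

*expected judgments for some such user. If $\gamma\ge2^{-n/2}$, the collection can be taken to be binary.*

**Proof.** First take the unit vectors $\mathbf e_1,\dots,\mathbf e_n$ as the documents. Consider the $n$ users with $\mathbf q=\mathbf e_j$ and $\theta=1/2$, all of whom have margin $1/2$. Lemma 5.1(b) gives $\Omega(n)$, which suffices when $n\gamma>1/4$.

Otherwise put $k=\lfloor n/2\rfloor$ and $\ell=\lfloor\log(1/(2n\gamma))\rfloor\ge1$. Give the first $k$ terms arbitrary weights $a_1,\dots,a_k\in\{0,\dots,2^\ell-1\}$. For each $j\le k$ and $b\in\{0,\dots,2^\ell-1\}$, form a document of score $a_j+b$ as follows. It contains term $j$ and none of the other first $k$ terms. It also has the value $b/2^\ell$ in one further term, of weight $2^\ell$. If $\gamma\ge2^{-n/2}$, then $\ell\le n-k$, and we instead write $b$ in binary using $\ell$ terms of weights $1,2,\dots,2^{\ell-1}$.

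Take the threshold $2^\ell-1/2$. Exactly $a_j$ documents containing term $j$ are relevant, so the $2^{k\ell}$ users have different relevant sets. Dividing the weights and the threshold by $n2^\ell$ gives $\|\mathbf q\|_1\le1$ and margin $1/(2n2^\ell)\ge\gamma$. Lemma 5.1(a) now gives $\Omega(n\ell)$. □

For $2^{-n/2}\le\gamma\le n^{-2}$ this bound is $\Omega(n\log(n/\gamma))$. In that range, TR is within a factor $O(\log n)$ of optimal on binary collections. The first example in the proof has a single non-zero coefficient, so the $\log n$ dependence of multiplicative mistake bounds cannot survive when all judgments are counted.

The next observation is folklore. It shows that preference judgments are indispensable.

**Proposition 5.3.** *With relevance judgments only, finding $\mathcal D_r$ on $\mathcal D=\{0,1\}^n$ takes $\Omega(2^n)$ expected judgments for some user with margin $1/(2n)$.*

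**Proof.** For $\mathbf t\in\{0,1\}^n$, take $q_i=(2t_i-1)/n$ and $\theta=(\|\mathbf t\|_1-1/2)/n$. Then $\mathbf t$ is the only relevant document, and the margin is $1/(2n)$. Apply Lemma 5.1(b). □

Finally, Theorem 4.5 cannot be obtained by first learning the user's ranking. The example below is of the kind used in [Jamieson and Nowak, (2011)], with the size of the weights made explicit.

**Proposition 5.4.** *Let $\ell\ge2$, $n=3\ell+1$ and $B=\ell2^{\ell+1}$. There is a binary collection on which finding the whole ranking, for integer weights of magnitude at most $B$, takes $\Omega(2^\ell)=\Omega(B/\log B)$ expected judgments in the worst case.*

**Proof.** For each $\mathbf j\in\{0,1\}^\ell$, take the two documents

$$\mathbf d_{\mathbf j}=(\mathbf j,\mathbf 0,\mathbf 0,0),\qquad \mathbf d'_{\mathbf j}=(\mathbf j,\mathbf j,\mathbf 1-\mathbf j,1).$$

There is one user for each $\mathbf t\in\{0,1\}^\ell$. Her weights on the three blocks are $4\ell2^{i-1}$, $2(1-t_i)$ and $2t_i$, for $1\le i\le\ell$, and her last weight is $-1$. With threshold $-2$, every document is relevant.

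The score of $\mathbf d'_{\mathbf j}$ minus that of $\mathbf d_{\mathbf j}$ is $2\|\mathbf j-\mathbf t\|_1-1$. This lies in $[-1,2\ell-1]$ and is negative only for $\mathbf j=\mathbf t$. The first block therefore decides every comparison between documents with different indices, in the same way for all users. The pair $(\mathbf d_{\mathbf j},\mathbf d'_{\mathbf j})$ is reversed by exactly one user. Apply Lemma 5.1(b). □

## 6 Applications to Binary Documents

In this section the query vector need not be normalized, since scaling $\mathbf q$ and $\theta$ by a positive number changes no answer.

**Corollary 6.1.** *Let $\mathcal D\subseteq\{0,1\}^n$, and let $\mathbf q$ have integer components of magnitude at most a known $B\ge1$. For any threshold, $\mathcal D_r$ can be found exactly with $O(n\log n\log(nB))$ expected judgments. A document of maximum score can be found within the same bound, using preference judgments only.*

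**Proof.** Scores are integers, so replacing $\theta$ by $\lfloor\theta\rfloor+1/2$ does not change $\mathcal D_r$. After division by $nB$, the user has $\|\mathbf q\|_1\le1$ and margin $\gamma=1/(2nB)$. Distinct scores then differ by at least $2\gamma$. Apply Theorem 4.5 with $W=1$. □

Reading the documents as incidence vectors of sets gives the result on set families stated in the abstract. For polynomially bounded weights, $O(n\log^2n)$ expected comparisons between feasible solutions suffice for any 0/1 linear optimization problem, and the family of singletons needs $\Omega(n)$. The running time is polynomial in the size of the listed family. For finding $\mathcal D_r$, the construction of Theorem 5.2 with $\ell=\lfloor\log B\rfloor$ gives the bound $\Omega(n\log B)$ in Table 1.

For preferences with few non-zero coefficients, no assumption on the size of the weights is needed.

**Corollary 6.2.** *Let $\mathcal D\subseteq\{0,1\}^n$. Let $\mathbf q$ have at most $m$ non-zero components, of arbitrary real values, where $m$ is known and $1\le m\le n$. Then $\mathcal D_r$ and a document of maximum score can be found exactly with $O(mn\log^2n)$ expected judgments.*

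**Proof.** Treat the threshold and the weights on the support of $\mathbf q$ as unknowns. Prescribe the true sign of every expression $\mathbf q\cdot\mathbf d-\theta$ and $\mathbf q\cdot(\mathbf d-\mathbf d')$ by a constraint of the form $\ge1$, $\le-1$ or $=0$. This system is feasible by scaling, and all its coefficients and right-hand sides lie in $\{-1,0,1\}$.

Apply Cramer's rule to the equations of a minimal face of its solution set, and clear the common denominator. This gives an integer solution with components of magnitude at most $(m+1)!$. The user's answers are valid for that solution, so Corollary 6.1 applies with $B=(m+1)!$. Here $\log(nB)=O(m\log n)$. □

## 7 Concluding Remarks

For a user with a linear preference and a known margin who can compare documents, the cost of total recall is bounded in terms of the number of index terms and the margin alone. It is nearly linear in the former and polylogarithmic in the reciprocal of the latter.

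The bounds are not fully tight. For binary documents and $2^{-n/2}\le\gamma\le n^{-2}$, a factor $O(\log n)$ remains. For real-valued documents and $\gamma\le n^{-2}$, a factor $O(\log(n/\gamma))$ remains. We do not know whether $O(n\log(n/\gamma))$ judgments always suffice, or whether $\tilde O(n)$ comparisons can find a best binary document under arbitrary real weights.

Three restrictions matter for Web search. Our algorithm asks its questions sequentially, it needs direct access to the collection, and it assumes truthful answers. It would be valuable to obtain similar bounds with few iterations of feedback, with access only through a search engine, or with a user who makes persistent mistakes.
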